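\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hol}{\mathcal{C}^\beta}
\DeclareMathOperator{\dist}{dist}

\title[Minimax rates for adversarial classification]{Adversarial Classification with Smooth Densities: Minimax Rates and the Statistical Benefit of Robustness}
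\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fast the optimal adversarial risk in binary classification can be approached from $n$ samples. The class densities are $\beta$-H\"older on a $d$-dimensional torus, with $\beta>1$, and they cross transversally. For Euclidean attacks of radius $\e$, and more generally for smooth norms with positively curved unit sphere, we find the minimax excess risk up to constants, uniformly over $\e$ in a fixed interval $[0,\e_0]$. The classical rate $n^{-2\beta/(2\beta+d)}$ holds up to $\e=n^{-2/(2\beta+d)}$. Beyond that radius learning becomes \emph{faster}: the rate is $(n\e^{(d-1)/2})^{-2\beta/(2\beta+1)}$ for $d=2,3$, and $\e^{-1}n^{-(2\beta+2)/(2\beta+d)}$ for $d\ge4$. For $\ell_1$ and $\ell_\infty$ attacks we prove that no such improvement is possible. Both bounds for curved norms rest on an equivalence between the excess adversarial risk of a regular decision boundary and a squared negative Sobolev norm of its first variation.
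\end{abstract}

\maketitle

\noindent\textbf{\textit{Keywords and phrases.}} adversarial learning, nonparametric classification, minimax rates, second variation, negative Sobolev norms

\section{Introduction}

A classifier is adversarially robust if its predictions remain correct when the test input is moved by a small amount in the least favorable direction. A basic statistical question is how much data is needed to compete with the best robust classifier, and how this compares with the data needed in the absence of an adversary. Well-known examples show that robustness can require many more samples \cite{Schmidt}, and the question is well understood for Gaussian mixtures \cite{Dan}. For smooth nonparametric models, where the classical theory of fast rates applies \cite{AT}, the optimal rate has to our knowledge remained unknown.

In this work we determine that rate. Let $f_0$ and $f_1$ be the densities of the two classes, weighted by the class probabilities, and write $f=(f_0,f_1)$. A classifier is a set $A$, on which the label $1$ is predicted. If $A^\e$ denotes the $\e$-neighborhood of $A$, the adversarial risk and its optimal value are
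\begin{equation}\label{eq:risk}
R_\e(f;A)=\int_{A^\e}f_0+\int_{(A^c)^\e}f_1,\qquad R_\e^*(f)=\inf_A R_\e(f;A).
\end{equation}
We are interested in the minimax excess risk
\begin{equation}\label{eq:minimax}
\cM(n,\e)=\inf_{\hat A}\sup_{f}\ \E\big[R_\e(f;\hat A)-R^*_\e(f)\big],
\end{equation}
where $\hat A$ is any classifier computed from $n$ clean samples. The closest result is due to Zhang, Peng and Yang \cite{ZPY}, who use the ordinary Bayes risk $R_0^*$ as the benchmark. For smoothness $\beta>1$ and margin exponent one, their sharp rate is $n^{-2\beta/(2\beta+d)}+\e$. The term $\e$ is present even when the distribution is known. As a bound on the excess over $R_\e^*$, this rate therefore does not tend to zero for a fixed adversary.

Our main result is the following. The precise statements are Theorems \ref{thm:main} and \ref{thm:vertex}.

\begin{theorem}[Informal]
Let $d\ge2$ and $\beta>1$. Suppose that $f_0,f_1$ are positive, $\beta$-H\"older, and cross transversally. For Euclidean attacks there is $\e_0>0$, independent of $n$, such that for $0\le\e\le\e_0$ the quantity $\cM(n,\e)$ is within constant factors of
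\begin{equation}\label{eq:rate}
\psi(n,\e)=\begin{cases}
n^{-\frac{2\beta}{2\beta+d}} & \text{if } \e\le n^{-\frac{2}{2\beta+d}},\\[3pt]
\big(n\,\e^{\frac{d-1}{2}}\big)^{-\frac{2\beta}{2\beta+1}} & \text{if } \e> n^{-\frac{2}{2\beta+d}} \text{ and } d\in\{2,3\},\\[3pt]
\e^{-1}\,n^{-\frac{2\beta+2}{2\beta+d}} & \text{if } \e> n^{-\frac{2}{2\beta+d}} \text{ and } d\ge4.
\end{cases}
\end{equation}
For $\ell_1$ and $\ell_\infty$ attacks, $\cM(n,\e)\ge c\,n^{-2\beta/(2\beta+d)}$ throughout $[0,\e_0]$.
\end{theorem}

Thus the best robust classifier against a fixed Euclidean adversary can be learned polynomially faster than the Bayes classifier. In dimensions two and three the exponent is that of a one-dimensional problem. The optimal risk $R_\e^*$ of course grows with $\e$. What decreases is the cost of not knowing the distribution.

The reason is geometric. An optimal decision boundary satisfies a first order condition, which balances the two densities at distance $\e$ on either side of it \cite{GTM}. Let $F$ be the residual in this condition, viewed as a function on a candidate boundary. We show that the excess risk of the candidate is comparable to
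\begin{equation}\label{eq:intro-dual}
\sup_h\ \frac{\big(\int Fh\big)^2}{\int h^2+\e|\nabla h|^2}.
\end{equation}
Errors that oscillate along the boundary on scales shorter than $\sqrt\e$ are therefore discounted. To take advantage of this, our learner estimates each scale of $F$ with a different kernel bandwidth, adjusts a pilot density to match the estimate, and repeats a bounded number of times. For the lower bound we use the linearity of the risk in $f$. Under any prior, the best learner outputs the optimal classifier of the posterior mean, and \eqref{eq:intro-dual} applies to that classifier. The gradient term in \eqref{eq:intro-dual} comes from the shape of the adversary's ball, and it disappears at a vertex.

Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:setup} gives the model and the formal results. Sections \ref{sec:variation} and \ref{sec:global} establish \eqref{eq:intro-dual}. The upper and lower bounds are proved in Sections \ref{sec:upper} and \ref{sec:lower}, and Section \ref{sec:conclusion} lists some remaining questions.

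\section{Related literature}\label{sec:lit}

\subsection{Statistical theory of adversarial learning}
Schmidt et al.\ \cite{Schmidt} exhibited a Gaussian model in which robust learning has a larger sample complexity than standard learning. Dan, Wei and Ravikumar \cite{Dan} obtained minimax bounds for the excess over the optimal adversarial risk in Gaussian mixtures. Their lower bound compares the robust problem with a standard problem for shifted classes. Our result for $\ell_1$ and $\ell_\infty$ attacks is in the same spirit.

In the nonparametric setting, adversarial pruning \cite{YRWC} makes nearest neighbor and kernel rules robustly consistent \cite{BC}. Liu et al.\ \cite{LJWH} give upper bounds on the excess adversarial risk of neural network estimators. Their classification bound assumes that the regression function stays away from $1/2$. Minimax rates for regression under attack appear in \cite{PY}. The work \cite{ZPY} allows anisotropic smoothness, general margin exponents and a rough marginal density, so its model is broader than ours. It splits its loss into the excess over $R_\e^*$ and the irreducible term $R_\e^*-R_0^*$, and finds the order of the sum and of the irreducible term. We study the first term.

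\subsection{Geometry of optimal adversarial classifiers}
Lower bounds on $R_\e^*$ by transport of mass between the classes were introduced in \cite{BCM,PJ}. Garc\'ia Trillos and Murray \cite{GTM} derived the first order condition for Euclidean attacks. They also showed that regular solutions, if they exist, can be certified as global minimizers for small $\e$ by transporting mass along normal rays. We use both the condition and this method of certification. We prove the versions that we need, because we require existence, lower regularity, general norms and constants that are uniform over the model. The adversarial risk is a nonlocal perimeter regularization of the standard risk \cite{BGTM}, which is consistent with the gradient term in \eqref{eq:intro-dual}. The Hausdorff distance between adversarial minimizers and the Bayes classifier is estimated in \cite{MM,MMS}, and \cite{MMS} also treats empirical minimizers. These estimates do not give a rate for the excess over $R_\e^*$.

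\subsection{Estimation in weak norms}
The exponent $(\beta+1)/(2\beta+d)$ is familiar from the estimation of smooth densities in Wasserstein distance \cite{NWB} and of optimal transport maps \cite{HR}, where multiscale decompositions are also used. Here the weak norm is applied to a trace on an unknown hypersurface. This is why each scale needs its own bandwidth. Updating a pilot density so that it fits a chosen functional is the principle of targeted learning \cite{vdLR}.

\section{Problem setup}\label{sec:setup}

To avoid edge effects we work on the torus $\T^d=\R^d/\mathbb Z^d$, with $d\ge2$, and we put $m=d-1$. The data are $n$ independent copies of $(X,Y)\in\T^d\times\{0,1\}$, where $\mathbb P(X\in dy,\,Y=i)=f_i(y)\,dy$. We always write $g=f_0-f_1$.

The adversary uses a norm on $\R^d$ with closed unit ball $\B$, and $\dist$ is the induced distance on $\T^d$. The Euclidean norm is $|\cdot|$. For $\e>0$ we set $A^\e=\{y:\dist(y,A)\le\e\}$, and we set $A^0=A$. The infimum in \eqref{eq:risk} is over all Borel sets.

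Let $\phi(\nu)=\max_{v\in\B}v\cdot\nu$ be the dual norm. We call the norm \emph{elliptic} if $\phi$ is smooth away from the origin and $D^2\phi(\nu)$ is positive definite on $\nu^\perp$ for all $\nu\ne0$. The Euclidean norm is elliptic. We say that $\B$ has a \emph{vertex} $v\in\B$ if $\phi(\nu)=v\cdot\nu$ for all $\nu$ in a nonempty open cone. Every polytope has one.

We denote by $\|\cdot\|_{\Hol}$ the usual H\"older norm. It bounds the derivatives of order at most $\lceil\beta\rceil-1$ and the H\"older seminorm, of exponent $\beta+1-\lceil\beta\rceil$, of those of top order.

\begin{assumption}\label{ass}
Fix $\beta>1$ and $L\ge1$. The class $\cF$ consists of the pairs $f$ with $\int(f_0+f_1)=1$ that satisfy:
\begin{enumerate}[(i)]
\item Smoothness: $\|f_i\|_{\Hol}\le L$ for $i=0,1$.
\item Positivity: $f_i\ge1/L$ for $i=0,1$.
\item Transversal crossing: $g$ has a zero, and $|g|+|\nabla g|\ge1/L$ everywhere.
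\end{enumerate}
\end{assumption}

Condition (iii) makes the Bayes boundary a hypersurface and implies the margin condition of \cite{AT} with exponent one. The location and topology of that hypersurface are unknown to the learner. From now on the supremum in \eqref{eq:minimax} is over $\cF$.

\begin{theorem}\label{thm:main}
Let the norm be elliptic and let $L\ge L_0(d,\beta)$. There are $\e_0,c,C>0$, depending only on $d,\beta,L,\B$, such that
\[
c\,\psi(n,\e)\le\cM(n,\e)\le C\,\psi(n,\e)\qquad\text{for all } n\ge1,\quad 0\le\e\le\e_0,
\]
where $\psi$ is given by \eqref{eq:rate}.
\end{theorem}

\begin{theorem}\label{thm:vertex}
Let $\B$ have a vertex and let $L\ge L_0(d,\beta,\B)$. There are $\e_0,c>0$, depending only on $d,\beta,L,\B$, such that $\cM(n,\e)\ge c\,n^{-2\beta/(2\beta+d)}$ for all $n\ge1$ and $0<\e\le\e_0$.
\end{theorem}

Until Section \ref{sec:vertex} the norm is elliptic. Unless stated otherwise, $0<\e\le\e_0<1$. We fix $\alpha=\min\{\beta-1,1/2\}$, so that $\cF$ is bounded in $C^{1,\alpha}$.

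\subsection{Decision boundaries as graphs}\label{sec:graphs}

Put $\theta=1/(8L)$ and $\sigma=\theta/4$, and let $\|v\|_{C^1}=\|v\|_\infty+\|\nabla v\|_\infty$. A \emph{reference function} is a function $\tilde g\in C^\infty(\T^d)$ with $\|\tilde g-g\|_{C^1}\le\sigma/2$ for some $f\in\cF$. By the Arzel\`a--Ascoli theorem, there is a finite list of reference functions such that every $f\in\cF$ has $g$ within $\sigma/2$ of one of them. We will use only this list and one more reference function. We may therefore fix $\tilde g$ and let the constants $c,C,\e_0$ depend on it, as well as on $d,\beta,L,\B$. They never depend on $f$, $n$ or $\e$. The symbol $\asymp$ denotes equality up to such constants.

On the collar $\{|\tilde g|\le2\theta\}$ we have $|\nabla\tilde g|\ge1/(2L)$. The flow of $\nabla\tilde g/|\nabla\tilde g|^2$ identifies the collar with $\Sigma\times[-2\theta,2\theta]$, where $\Sigma=\{\tilde g=0\}$ is a nonempty, smooth, closed hypersurface. We write $dx$ for its area measure. Reparametrize each flow line by the integral of the Jacobian. This gives smooth coordinates $\Phi(x,t)$ on the collar, with $\Phi(x,0)=x$, in which Lebesgue measure is $dx\,dt$.

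Let
\[
\cG=\{f\in\cF:\|g-\tilde g\|_{C^1}\le\sigma\}.
\]
For $f\in\cG$ we have $\nabla g\cdot\nabla\tilde g\ge c$ on the collar, so that
\begin{equation}\label{eq:monotone}
\partial_t(g\circ\Phi)\ge c.
\end{equation}
Moreover, $g$ has the sign of $\tilde g$ wherever $|\tilde g|>\sigma$. Hence $\{g=0\}$ is the graph $t=u_0(x)$ of a function with $\|u_0\|_{C^{1,\alpha}(\Sigma)}\le C$, and it lies in $\{|\tilde g|\le\sigma\}$. Let $M=1+\sup_{f\in\cG}\|\nabla u_0\|_\infty$.

For a function $u$ on $\Sigma$ we define
\[
z_u(x)=\Phi(x,u(x)),\qquad \Gamma_u=z_u(\Sigma),\qquad A_u=\{\tilde g\le-2\theta\}\cup\{\Phi(x,t):t\le u(x)\}.
\]
Our candidate boundaries come from the set
\[
\cN=\big\{u\in C^2(\Sigma):\ |\tilde g\circ z_u|<\theta,\quad |\nabla u|<M,\quad \e|\nabla^2u|<\eta\big\}.
\]
It is open in $C^2(\Sigma)$, and it is convex because $\tilde g\circ\Phi$ is increasing in $t$. The small constant $\eta$ is fixed in the next section, and $\e_0\le\eta$ is chosen afterwards.

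\section{Necessary conditions and the second variation}\label{sec:variation}

Let $u\in\cN$ and let $\nu$ be the outer Euclidean unit normal of $A_u$. The vector $\xi=\nabla\phi(\nu)$ is the point of $\partial\B$ with outer normal $\nu$. For Euclidean attacks, $\xi=\nu$. Both vectors are smooth functions of $(x,u,\nabla u)$. Since $D^2\phi(\nu)$ has range $\nu^\perp$, every derivative of $\xi$ is tangent to $\Gamma_u$. We may thus define an endomorphism $S$ of $T_x\Sigma$ by $D\xi=Dz_u\,S$. The second fundamental form $D\nu^T Dz_u$ equals $-(\nu\cdot\partial_t\Phi)\nabla^2u$ plus a smooth function of $(x,u,\nabla u)$. Consequently
\begin{equation}\label{eq:S}
S=-B(x,u,\nabla u)\,\nabla^2u+S_0(x,u,\nabla u),
\end{equation}
with $B$ and $S_0$ smooth. Here $B=(\nu\cdot\partial_t\Phi)\,P\,D^2\phi(\nu)\,P^T$, where $P$ is the pseudoinverse of $Dz_u$. In particular $B$ is symmetric and $B\ge cI$. Set
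\[
y^\pm=z_u\pm\e\xi,\qquad J^\pm=\det(I\pm\e S),\qquad H=\e\nabla^2u.
\]
The Lipschitz constant of $\e\xi$ is at most $C(\eta+\e)$. For small $\eta$ we therefore have
\begin{equation}\label{eq:bilip}
\|\e S\|\le1/2,\qquad c\,\dist(x,x')\le\dist(y^\pm(x),y^\pm(x'))\le C\dist(x,x').
\end{equation}
For an arbitrary pair of functions $e=(e_0,e_1)$ on $\T^d$, define the \emph{residual}
\[
F(e;u)=e_0(y^+)\,J^+-e_1(y^-)\,J^-.
\]
It is a function on $\Sigma$, and it is linear in $e$. For Euclidean attacks, $F(f;u)=0$ is the necessary condition of \cite{GTM}. We extend $R_\e(e;A)$ linearly to signed pairs.

\begin{lemma}\label{lem:first}
If $e$ is continuous, $u\in\cN$ and $h\in C^2(\Sigma)$, then
\[
\frac{d}{ds}\Big|_{s=0}R_\e(e;A_{u+sh})=\int_\Sigma F(e;u)\,h\,dx.
\]
\end{lemma}

\begin{proof}
For small $\eta$, Lemma \ref{lem:tube} applies with $\Lambda=\eta/\e$ and $\tau=2\e$. It shows that $(A_u)^\e$ is bounded by the $C^1$ hypersurface $y^+(\Sigma)$. This hypersurface has outer normal $\nu$, and its area element is $J^+$ times that of $\Gamma_u$. Its normal velocity is $\nu\cdot\partial_sy^+=h\,\nu\cdot\partial_t\Phi$, because $\partial_s\xi\perp\nu$. Since $\Phi$ preserves volume, $\nu\cdot\partial_t\Phi$ times the area element of $\Gamma_u$ equals $dx$. The first integral in \eqref{eq:risk} thus has derivative $\int e_0(y^+)J^+h\,dx$. The second is treated in the same way, with boundary $y^-(\Sigma)$ and outer normal $-\nu$.
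\end{proof}

We write $\|\cdot\|_2$ for the $L^2$ norm and introduce the dual pair of norms
\[
\|h\|_+^2=\int_\Sigma \big(h^2+\e|\nabla h|^2\big)\,dx,\qquad
\|r\|_-=\sup\Big\{\int_\Sigma rh\,dx:\ h\in H^1(\Sigma),\ \|h\|_+\le1\Big\}.
\]

\begin{proposition}\label{prop:convex}
If $\eta$ and $\e_0$ are small, then for all $u,v\in\cN$, $f\in\cG$ and $e\in C^1$,
\begin{align}
\|F(e;u)-F(e;v)\|_-&\le C\|e\|_{C^1}\|u-v\|_+,\label{eq:lip}\\
\|F(f;u)-F(f;v)\|_-&\ge c\,\|u-v\|_+,\label{eq:coercive}\\
R_\e(f;A_u)-R_\e(f;A_v)-\int_\Sigma F(f;v)(u-v)\,dx&\asymp\|u-v\|_+^2.\label{eq:taylor}
\end{align}
\end{proposition}

\begin{proof}
By \eqref{eq:S}, $J^\pm$ is a smooth function of $(x,u,\nabla u,H,\e)$. When $H=0$ and $\e=0$, it equals $1$ and its derivative in $H$ is $\mp B$. The map $u\mapsto F(e;u)$ is continuously differentiable from $\cN$ to $C(\Sigma)$, with derivative
\begin{equation}\label{eq:L}
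\cL_uh=-\e\,\mathbf a:\nabla^2h+\mathbf b\cdot\nabla h+qh.
\end{equation}
Here $-\mathbf a$, $\mathbf b$ and $q$ are the partial derivatives of $F$ in $H$, $\nabla u$ and $u$. They satisfy $|\mathbf a|+|q|\le C\|e\|_{C^1}$. For $e=f\in\cG$ we have, more precisely,
\[
\mathbf a=(f_0+f_1)(z_u)\,B+O(\eta+\e),\qquad q=\partial_t(g\circ\Phi)(x,u)+O(\eta+\e^\alpha).
\]
By \eqref{eq:monotone} we can fix $\eta$, and then $\e_0$, so that
\begin{equation}\label{eq:elliptic}
\mathbf a\ge cI,\qquad q\ge c\qquad\text{when } e=f\in\cG.
\end{equation}

By Lemma \ref{lem:first}, the bilinear form $\int k\,\cL_uh\,dx$ is the Hessian of the $C^2$ functional $u\mapsto R_\e(e;A_u)$. It is therefore symmetric, and in particular $\int\cL_u(h^2)=\int h^2\cL_u1=\int qh^2$. The product rule gives
\[
\cL_u(h^2)=2h\,\cL_uh-2\e\,\mathbf a\nabla h\cdot\nabla h-qh^2.
\]
Integrating this identity and polarizing, we obtain
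\[
\int_\Sigma k\,\cL_uh\,dx=\int_\Sigma\big(\e\,\mathbf a\nabla h\cdot\nabla k+qhk\big)\,dx.
\]
This form is bounded by $C\|e\|_{C^1}\|h\|_+\|k\|_+$. For $e=f$ and $k=h$ it is at least $c\|h\|_+^2$. The three claims follow by integrating along the segment from $v$ to $u$, which lies in $\cN$.
\end{proof}

\subsection{Simple example}\label{sec:example}

Consider the densities
\begin{equation}\label{eq:flat}
g^\circ(y)=\tfrac12\sin(2\pi y_d),\qquad f_0^\circ=\tfrac12(1+g^\circ),\qquad f_1^\circ=\tfrac12(1-g^\circ),
\end{equation}
with reference function $g^\circ$. Then $\Sigma$ consists of the two flat tori $y_d=0$ and $y_d=1/2$, and $F(f^\circ;0)=0$. For Euclidean attacks,
\[
\cL_0h=-\e\,\big(1+\tfrac12\sin(2\pi\e)\big)\Delta h+\pi\cos(2\pi\e)\,h.
\]
A residual of wavelength $\mu$ is thus discounted by a factor of order $\mu^2/(\mu^2+\e)$.

This indicates what the rate should be. A bump in the density with width $\mu$ along the boundary, thickness $b\le\mu$ and height $b^\beta$ cannot be detected if $nb^{2\beta+1}\mu^m$ is small. Accordingly we define $\lambda=n^{-1/(2\beta+d)}$ and, for $\lambda\le\mu\le1$,
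\[
b(\mu)=(n\mu^m)^{-\frac1{2\beta+1}},\qquad W(\mu)=\frac{\mu}{\sqrt{\mu^2+\e}},\qquad D(\mu)=W(\mu)\,b(\mu)^\beta.
\]
Note that $b(\mu)\le b(\lambda)=\lambda\le\mu$. The next lemma identifies the worst width.

\begin{lemma}\label{lem:rate}
Let $\mu_*=\max\{\lambda,\sqrt\e\}$ if $d\le3$, and $\mu_*=\lambda$ if $d\ge4$. Then $D(\mu_*)^2\asymp\psi(n,\e)$ and
\[
D(\lambda)+\sum_{j\ge0:\ 2^{-j}\ge\lambda}D(2^{-j})\le C\,D(\mu_*).
\]
Moreover, $\psi(n,\e)\ge c\lambda^{2\beta+2}\ge c/n$.
\end{lemma}

\begin{proof}
With $\gamma=m\beta/(2\beta+1)$ we have $D(\mu)\asymp n^{-\beta/(2\beta+1)}\mu^{-\gamma}\min\{1,\mu/\sqrt\e\}$. If $m\le2$ then $0<\gamma<1$. If $m\ge3$ then $\gamma>1$, because $\beta>1$. In either case the terms decay geometrically away from $\mu_*$. Substituting $\mu_*$ gives \eqref{eq:rate}. Finally, $D(\lambda)^2\ge\lambda^{2\beta+2}/2$ and $d\ge2$.
\end{proof}

\section{Global minimizers and the excess risk}\label{sec:global}

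Proposition \ref{prop:convex} compares only boundaries in $\cN$, whereas $R_\e^*$ is an infimum over all Borel sets. We now show that $\cN$ contains a global minimizer.

\begin{theorem}\label{thm:excess}
If $\e_0$ is small, then for each $f\in\cG$ there is a unique $u_f\in\cN$ with $F(f;u_f)=0$. The associated maps satisfy
\begin{equation}\label{eq:regular}
\|Dy^\pm\|_{C^{0,\alpha}}+\|J^\pm\|_{C^{0,\alpha}}\le C.
\end{equation}
The set $A_{u_f}$ minimizes $R_\e(f;\cdot)$ among all Borel sets, and
\begin{equation}\label{eq:excess}
R_\e(f;A_u)-R_\e^*(f)\asymp\|F(f;u)\|_-^2\qquad\text{for all } u\in\cN.
\end{equation}
\end{theorem}

Steps 1 and 2 solve the equation by a contraction argument at the length scale $\sqrt\e$. Steps 3 and 4 adapt the transport along rays of \cite{GTM}.

\begin{proof}
Uniqueness follows from \eqref{eq:coercive}. Once optimality is known, \eqref{eq:excess} follows from Proposition \ref{prop:convex} with $v=u_f$.

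Put $\ell=\sqrt\e$. With $[\cdot]_\alpha$ the H\"older seminorm on $\Sigma$, define
\[
|v|_0=\|v\|_\infty+\ell^\alpha[v]_\alpha,\qquad |v|_2=\|v\|_\infty+\ell\|\nabla v\|_\infty+\ell^2|\nabla^2v|_0.
\]
We have $|vv'|_0\le|v|_0|v'|_0$ and $|v|_0\le C(\|v\|_\infty+\ell\|\nabla v\|_\infty)$. Hence $|v|_0+\ell|\nabla v|_0\le C|v|_2$.

\textbf{Step 1: [An approximate solution]}
Mollify $u_0$ at scale $\ell$ with an even kernel, using a finite atlas and a partition of unity. The resulting function $\bar u$ satisfies $\|\bar u\|_{C^{1,\alpha}}\le C$ and
\[
\|\nabla^j(\bar u-u_0)\|_\infty\le C\ell^{1+\alpha-j}\quad(j=0,1),\qquad \|\nabla^j\bar u\|_\infty\le C\ell^{1+\alpha-j}\quad(j=2,3).
\]
So $\bar u\in\cN$ for small $\e$, and $|\bar u-u_0|_0+|\e\nabla^2\bar u|_0\le C\ell^{1+\alpha}$. With $z=z_{\bar u}$, write
\begin{align*}
F(f;\bar u)={}&g(z)+[f_0(y^+)-f_0(z)]-[f_1(y^-)-f_1(z)]\\
&+f_0(y^+)(J^+-1)-f_1(y^-)(J^--1).
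\end{align*}
The first term is $(\bar u-u_0)\int_0^1\partial_t(g\circ\Phi)(x,u_0+s(\bar u-u_0))\,ds$. The brackets have the form $\pm\e\,\xi\cdot\int_0^1\nabla f_i(z\pm s\e\xi)\,ds$. The factors $J^\pm-1$ are smooth functions that vanish when $H=0$ and $\e=0$. Thus $F(f;\bar u)$ is a finite sum of terms, each the product of a function bounded in $C^{0,\alpha}$ with $\bar u-u_0$, with $\e$, or with an entry of $H$. It follows that
\begin{equation}\label{eq:approx}
|F(f;\bar u)|_0\le C\ell^{1+\alpha}.
\end{equation}

\textbf{Step 2: [An exact solution]}
Let $\mathbf a_u,\mathbf b_u,q_u$ be the coefficients in \eqref{eq:L} for $e=f$, and let $\bar\cL=-\e\,\mathbf a_{\bar u}:\nabla^2+q_{\bar u}$. The coefficients $\mathbf a_u$ and $q_u$ are sums of products of $f_i(y^\pm)$ or $\nabla f_i(y^\pm)$ with smooth functions of $(x,u,\nabla u,H,\e)$. The same holds for $\mathbf b_u$, except that each product has an extra factor, which is $\e$ or an entry of $H$. In particular, $\mathbf a_{\bar u}$ and $q_{\bar u}$ are bounded in $C^{0,\alpha}$.

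By \eqref{eq:elliptic} and the maximum principle, $\|h\|_\infty\le C\|\bar\cL h\|_\infty$. Rescale coordinate balls of radius $\ell$ to unit size and apply the interior Schauder estimate \cite[Corollary 6.3]{GT}. This gives
\[
|h|_2\le C\big(|\bar\cL h|_0+\|h\|_\infty\big)\le C|\bar\cL h|_0.
\]
The same bound holds along the segment joining $\bar\cL$ to the invertible operator $1-\e\Delta$. By the method of continuity, $\bar\cL:C^{2,\alpha}(\Sigma)\to C^{0,\alpha}(\Sigma)$ is invertible.

By \eqref{eq:approx}, there is a constant $K$ such that $|\bar\cL^{-1}F(f;\bar u)|_2\le\frac12K\ell^{1+\alpha}$. Every $u$ in the ball $|u-\bar u|_2\le K\ell^{1+\alpha}$ satisfies
\begin{equation}\label{eq:ball}
\|u-u_0\|_\infty+\ell\|\nabla(u-u_0)\|_\infty+|H|_0\le C\ell^{1+\alpha},\qquad \|u\|_{C^{1,\alpha}}\le C.
\end{equation}
The ball is therefore contained in $\cN$ for small $\e$. The points $y^\pm$ for $u$ and for $\bar u$ differ by at most $C\ell$. The description of the coefficients now yields
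\[
[\mathbf a_u]_\alpha+[q_u]_\alpha\le C,\qquad \|\mathbf a_u-\mathbf a_{\bar u}\|_\infty+\|q_u-q_{\bar u}\|_\infty\le C\ell^\alpha,\qquad |\mathbf b_u|_0\le C\ell^{1+\alpha}.
\]
Hence $|(\cL_u-\bar\cL)h|_0\le C\ell^\alpha|h|_2$. For small $\e$, the map $u\mapsto u-\bar\cL^{-1}F(f;u)$ has Lipschitz constant at most $1/2$ on the ball, and so it maps the ball into itself. Its fixed point is $u_f$. Since $Dy^\pm=Dz_u(I\pm\e S)$, the bound \eqref{eq:regular} follows from \eqref{eq:ball}.

\textbf{Step 3: [Matching the classes along rays]}
Write $u=u_f$ and $\Gamma=\Gamma_u$. Let $\Lambda=\max\{1,\|\nabla^2u\|_\infty\}\le C\ell^{\alpha-1}$ and $\tau=\ell^{1-\alpha/2}$. As $\e\to0$, uniformly in $f$,
\[
\tau\Lambda\to0,\qquad \e\Lambda^2\to0,\qquad \ell^{1+\alpha}+\e\Lambda+\e/\tau=o(\tau).
\]
By Lemma \ref{lem:tube}, the segments $\{z+t\xi:|t|\le\tau\}$, $z\in\Gamma$, partition the tube $\{\dist(\cdot,\Gamma)\le\tau\}$. The function $w=\log(f_0/f_1)$ and the set $A_u$ satisfy
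\begin{equation}\label{eq:facts}
\begin{gathered}
|w|=o(\tau)\ \text{on }\Gamma,\qquad \xi\cdot\nabla w\ge c\ \text{on each segment},\\
A_u=\{g<0\}\ \text{outside the tube}.
\end{gathered}
\end{equation}
The first and third claims follow from $\|u-u_0\|_\infty=o(\tau)$. For the second, note that $\nabla w=\nabla g/f_0$ on $\{g=0\}$. This vector is an outer normal of the Bayes set, of length at least $L^{-2}$. By \eqref{eq:ball}, its direction at $z_{u_0}(x)$ is within $C\ell^\alpha$ of $\nu$ at $z_u(x)$. The claim follows because $\xi\cdot\nu=\phi(\nu)\ge c$ and $\nabla w$ is uniformly H\"older.

Fix $z\in\Gamma$. Up to the factor $\phi(\nu)$, which does not depend on $t$, the densities on its segment are
\[
p_i(t)=f_i(z+t\xi)\det(I+tS).
\]
The first two derivatives of $\log\det(I+tS)$ are $O(\Lambda)$ and $O(\Lambda^2)$. The function
\[
s\mapsto\log p_0(s+\e)-\log p_1(s-\e),\qquad |s|\le\tau-\e,
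\]
vanishes at $s=0$, because $F(f;u)=0$. Its derivative is $\xi\cdot\nabla w(z+s\xi)+O(\e^\alpha+\e\Lambda^2)$, which is positive. Therefore
\begin{equation}\label{eq:shift}
p_0(t)\le p_1(t-2\e)\ \text{ on }[-\tau/2,\e],\qquad p_1(t)\le p_0(t+2\e)\ \text{ on }[-\e,\tau/2].
\end{equation}
Let $T:[-\tau,\e]\to[-\tau,-\e]$ be the increasing bijection that equals $t-2\e$ on $[-\tau/2,\e]$ and is affine on $[-\tau,-\tau/2]$. It moves points by at most $2\e$. On the second interval $T'=1-4\e/\tau$, and \eqref{eq:facts} gives
\[
\log p_0(t)-\log\big(p_1(T(t))T'(t)\big)\le-c\tau+C(\e\Lambda+\e/\tau)<0.
\]
Together with \eqref{eq:shift}, this shows that
\begin{equation}\label{eq:match}
p_0\le(p_1\circ T)\,T'\quad\text{a.e.\ on }[-\tau,\e].
\end{equation}

\textbf{Step 4: [Comparison with an arbitrary classifier]}
Let $E$ be a Borel set. Let $U$ and $V$ be the complements of $E^\e$ and $(E^c)^\e$, so that
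\[
1-R_\e(f;E)=\int_Uf_0+\int_Vf_1.
\]
No point of $U$ is within distance $2\e$ of a point of $V$, since their midpoint could belong neither to $E$ nor to $E^c$. Let $U_z,V_z\subset[-\tau,\tau]$ be the traces of $U,V$ on the segment through $z$. Then $T$ maps $U_z\cap[-\tau,\e]$ into $[-\tau,-\e]\setminus V_z$. By \eqref{eq:match},
\[
\int_{U_z\cap[-\tau,\e]}p_0+\int_{V_z\cap[-\tau,-\e]}p_1\le\int_{-\tau}^{-\e}p_1.
\]
Exchanging the labels and replacing $t$ by $-t$, we obtain in the same way
\[
\int_{V_z\cap[-\e,\tau]}p_1+\int_{U_z\cap[\e,\tau]}p_0\le\int_\e^\tau p_0.
\]
Adding the two inequalities bounds $\int_{U_z}p_0+\int_{V_z}p_1$ by its value for $E=A_u$. Outside the tube we have $\mathbf 1_Uf_0+\mathbf 1_Vf_1\le\max\{f_0,f_1\}$, with equality for $E=A_u$ by \eqref{eq:facts}. Integrating over the segments and over the complement of the tube gives $R_\e(f;E)\ge R_\e(f;A_u)$.
\end{proof}

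\section{A learner attaining the optimal rate}\label{sec:upper}

By \eqref{eq:excess}, it is enough to find a boundary whose residual is small in $\|\cdot\|_-$. We first estimate the residual of a given boundary, and then use the estimate to improve the boundary. Since $\psi\ge c/n$, we may assume that $n$ exceeds any fixed constant. Put $\delta=\alpha/2$ and $N=1+\lceil1/\delta\rceil$, and split the sample into blocks $0,\dots,N$ of size $n'=\lfloor n/(N+1)\rfloor$.

\subsection{Estimating the residual}

Let $\cK$ be a smooth kernel on $\R^d$, supported in $\{|y|\le1/4\}$, with integral one and with vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. For $b\le1$, let $\cK_b$ be the periodic extension of $b^{-d}\cK(\cdot/b)$. A block of data gives the estimator $\hat f_b$ with components
\[
\hat f_{b,i}(y)=\frac1{n'}\sum_{s=1}^{n'}\mathbf 1_{\{Y_s=i\}}\,\cK_b(y-X_s).
\]
By Taylor's formula, $\|\E\hat f_b-f\|_\infty\le Cb^\beta$.

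Next we build a multiscale decomposition of $L^2(\Sigma)$. Fix a finite atlas and a subordinate smooth partition of unity $(\chi_a)$. Scale the coordinates so that every closed unit lattice cube meeting the support of $\chi_a$ lies in chart $a$. For $j\ge0$, let $V_j$ be the span of the functions $\chi_a\mathbf 1_Qp$. Here $Q$ is a dyadic cube of side $2^{-j}$ in chart $a$ that meets the support of $\chi_a$, and $p$ is a polynomial of degree less than $\beta$. These spaces are nested and $\dim V_j\le C2^{jm}$. Let $P_j$ be the orthogonal projection onto $V_j$, with $V_{-1}=\{0\}$, and let $\Delta_j=P_j-P_{j-1}$. Writing $v=\sum_a\chi_av$ shows that
\begin{equation}\label{eq:jackson}
\|v-P_jv\|_2^2\le C\sum_{a,Q}\inf_p\|v-p\|_{L^2(Q)}^2.
\end{equation}
By the Poincar\'e inequality on cubes, $\|h-P_jh\|_2\le\min\{\|h\|_2,\,C2^{-j}\|\nabla h\|_2\}$. By duality, for every $j\ge0$,
\begin{equation}\label{eq:discount}
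\|r\|_-\le C\,W(2^{-j})\|r\|_2\qquad\text{whenever } r\perp V_{j-1}.
\end{equation}
Let $j_n$ satisfy $\lambda\le2^{-j_n}<2\lambda$, and put $b_j=b(2^{-j})$. Our estimate of $F(f;u)$ is
\[
\hat r(u)=\sum_{j=0}^{j_n}\Delta_jF(\hat f_{b_j};u).
\]

\begin{lemma}\label{lem:residual}
Let $f,f'\in\cG$ satisfy $\|f-f'\|_\infty\le2\lambda^{\beta-\delta}$, and let $u=u_{f'}$. If the data are drawn from $f$, then
\[
\E\|\hat r(u)-F(f;u)\|_-^2\le C\psi(n,\e).
\]
\end{lemma}

\begin{proof}
Put $r=F(f;u)$. We decompose the error as
\begin{equation}\label{eq:decomp}
\hat r(u)-r=\sum_{j=0}^{j_n}\Delta_jF(\hat f_{b_j}-f;u)-(r-P_{j_n}r).
\end{equation}

\textbf{Step 1: [The estimated scales]}
Let $\zeta\in L^2(\Sigma)$ have norm one. Then $\int\zeta F(\hat f_b;u)\,dx$ is the average of $n'$ independent copies of
\[
Z=\pm\int_\Sigma\zeta(x)J^\pm(x)\,\cK_b(y^\pm(x)-X)\,dx,
\]
where the sign is determined by the label. By \eqref{eq:bilip}, $\int_\Sigma|\cK_b(y^\pm(x)-y)|\,dx\le Cb^{m-d}=C/b$ for every $y$. The Cauchy--Schwarz inequality and the bound $f_i\le L$ give
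\[
\E Z^2\le\frac Cb\sum_\pm\int_{\T^d}\int_\Sigma\zeta(x)^2\,|\cK_b(y^\pm(x)-y)|\,dx\,dy\le\frac Cb.
\]
Sum the variances over an orthonormal basis of the range of $\Delta_j$, and add the squared bias. This yields
\[
\E\|\Delta_jF(\hat f_{b_j}-f;u)\|_2^2\le C\Big(\frac{2^{jm}}{nb_j}+b_j^{2\beta}\Big)\le Cb_j^{2\beta}.
\]
By \eqref{eq:discount}, the $j$th term of \eqref{eq:decomp} has mean square at most $CD(2^{-j})^2$ in the norm $\|\cdot\|_-$.

\textbf{Step 2: [The discarded scales]}
Let $e=f-f'$. Since $F(f';u)=0$, we have $r=F(e;u)$. By interpolation,
\begin{equation}\label{eq:interp}
\|e\|_{C^1}\le C\big(\lambda^{-1}\|e\|_\infty+\lambda^{\beta-1}\|e\|_{\Hol}\big)\le C\lambda^{\beta-1-\delta}\le C\lambda^\delta.
\end{equation}
On a cube $Q$ of side $2^{-j_n}$, lift $y^\pm$ to $\R^d$ and replace it by its first order Taylor polynomial at the center. Replace $J^\pm$ by its value at the center. By \eqref{eq:regular}, this changes $F(e;u)$ by at most
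\[
C\big(\|e\|_{C^1}\lambda^{1+\alpha}+\|e\|_\infty\lambda^\alpha\big)\le C\lambda^{\beta+\alpha-\delta}\le C\lambda^\beta.
\]
The new function is a bounded linear combination of $e_0$ and $e_1$ composed with affine maps of bounded slope. As $\|e_i\|_{\Hol}\le2L$, it is within $C\lambda^\beta$ of a polynomial of degree less than $\beta$ on $Q$. Hence $\|r-P_{j_n}r\|_2\le C\lambda^\beta$ by \eqref{eq:jackson}, and $\|r-P_{j_n}r\|_-\le CD(\lambda)$ by \eqref{eq:discount}.

Minkowski's inequality in \eqref{eq:decomp} and Lemma \ref{lem:rate} complete the proof.
\end{proof}

\subsection{Improving the boundary}

Fix a finite set $\cF_n\subset\cF$ that approximates every element of $\cF$ to within $1/n$ in the supremum norm. The learner proceeds as follows, breaking ties in a fixed order.
\begin{enumerate}[(1)]
\item Compute $\hat f_\lambda$ from block $0$, and let $f^{(0)}$ be the element of $\cF_n$ closest to it in the supremum norm. Choose from the finite list a reference function within $\sigma/2$ of $f^{(0)}_0-f^{(0)}_1$ in $C^1$. Put
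\[
\cS=\{f'\in\cF_n:\|f'-f^{(0)}\|_\infty\le\lambda^{\beta-\delta}\}.
\]
\item For $k=0,\dots,N-1$, let $u^k=u_{f^{(k)}}$, compute $\hat r(u^k)$ from block $k+1$, and choose
\[
f^{(k+1)}\in\operatorname*{argmin}_{f'\in\cS}\|F(f';u^k)-\hat r(u^k)\|_-.
\]
\item Output $\hat A=A_{u^N}$, where $u^N=u_{f^{(N)}}$.
\end{enumerate}
By \eqref{eq:interp}, $\cS\subset\cG$ for large $n$, so every step is well defined. The learner is measurable and takes finitely many values.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main} for $\e>0$]
Bernstein's inequality and a union bound over a grid of polynomial size give $\|\hat f_\lambda-f\|_\infty\le C\lambda^\beta\sqrt{\log n}$ with probability at least $1-1/n$. The complementary event contributes at most $1/n\le C\psi$ to the excess risk. We condition on block $0$ and assume that the bound holds.

For large $n$ we then have $\|f^{(0)}-f\|_\infty\le\frac12\lambda^{\beta-\delta}$. Therefore $f\in\cG$, the set $\cS$ contains an element within $1/n$ of $f$, and every element of $\cS$ is within $2\lambda^{\beta-\delta}$ of $f$. Define
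\[
\rho_k=\|F(f;u^k)\|_-,\qquad \zeta_k=\|\hat r(u^k)-F(f;u^k)\|_-.
\]
Since $u^k$ is independent of block $k+1$, Lemma \ref{lem:residual} gives $\E\zeta_k^2\le C\psi$.

Let $e=f-f^{(k+1)}$. The choice of $f^{(k+1)}$ and the triangle inequality give
\[
\|F(e;u^k)\|_-\le2\zeta_k+C/n.
\]
Also $F(f;u^{k+1})=F(e;u^{k+1})$. Using \eqref{eq:lip} and \eqref{eq:interp}, and then \eqref{eq:coercive}, we find
\[
\rho_{k+1}\le2\zeta_k+\frac Cn+C\lambda^\delta\|u^{k+1}-u^k\|_+\le2\zeta_k+\frac Cn+C\lambda^\delta(\rho_k+\rho_{k+1}).
\]
For large $n$ this implies $\rho_{k+1}\le4\zeta_k+C/n+C\lambda^\delta\rho_k$. Moreover, $\rho_0=\|F(f-f^{(0)};u^0)\|_-\le C\lambda^{\beta-\delta}$. Since $(N-1)\delta\ge1$, iterating gives
\[
\rho_N\le C\Big(\sum_{k<N}\zeta_k+\frac1n+\lambda^{\beta+1}\Big).
\]
By Lemma \ref{lem:rate}, $\E\rho_N^2\le C\psi$. The result follows from \eqref{eq:excess}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

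We perturb the example \eqref{eq:flat} over a hypercube, as in Assouad's method \cite{Tsy}. Write $y=(y',y_d)$, $\nu^\circ=(0,\dots,0,1)$ and $\bar\e=\e\phi(\nu^\circ)$. The perturbation is placed at height $\bar\e$, because that is where the residual evaluates $f_0$.

Let $\mu\in[\lambda,1]$ be the reciprocal of an integer, and let $b=b(\mu)$. Divide $\T^m$ into $\mu^{-m}$ cubes of side $\mu$ with corners $x_k$. Fix $\vartheta\in C_c^\infty((0,1)^m)$ with $\int\vartheta=0$ and $\int\vartheta^2=1$. Fix $\chi\in C_c^\infty((-1/8,1/8))$ with $\chi=1$ on $[-1/16,1/16]$. For $\omega\in[-1,1]^{\mu^{-m}}$ and a small constant $\kappa>0$, define
\begin{gather*}
\vartheta_\omega(y')=\kappa b^\beta\sum_k\omega_k\,\vartheta\Big(\frac{y'-x_k}{\mu}\Big),\\
f_0^\omega(y)=f_0^\circ(y)+\vartheta_\omega(y')\,\chi\Big(\frac{y_d-\bar\e}{b}\Big),\qquad f_1^\omega=f_1^\circ.
\end{gather*}
The perturbation has integral zero. Its $\Hol$ norm is at most $C\kappa$, because $b\le\mu\le1$. For $L\ge L_0$ and small $\kappa$, every $f^\omega$ thus belongs to the class $\cG$ of the reference function $g^\circ$.

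Draw $\omega$ uniformly from $\{-1,1\}^{\mu^{-m}}$, draw the sample from $f^\omega$, and let $\bar\omega$ be the posterior mean of $\omega$. The next lemma holds for every norm.

\begin{lemma}\label{lem:bayes}
If $\kappa$ is small, then $\E\|\vartheta_{\omega-\bar\omega}\|_2^2\ge\kappa^2b^{2\beta}/4$. Moreover, for every radius $\e'\ge0$,
\begin{equation}\label{eq:bayes}
\cM(n,\e')\ge\E\big[R^*_{\e'}(f^{\bar\omega})-R^*_{\e'}(f^\omega)\big].
\end{equation}
\end{lemma}

\begin{proof}
Suppose that two sign vectors differ in one coordinate. Bounding the Kullback--Leibler divergence of one observation by its $\chi^2$ divergence, we see that the divergence between the two laws of the sample is at most $Cn\kappa^2b^{2\beta+1}\mu^m=C\kappa^2$. For small $\kappa$, Pinsker's inequality bounds their total variation distance by $1/2$. Every guess of $\omega_k$ is then wrong with probability at least $1/4$. Applying this to the sign of $\bar\omega_k$ gives $\E(\omega_k-\bar\omega_k)^2\ge1/4$. The first claim follows from
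\[
\|\vartheta_{\omega-\bar\omega}\|_2^2=\kappa^2b^{2\beta}\mu^m\sum_k(\omega_k-\bar\omega_k)^2.
\]
For the second claim, note that $R_{\e'}(f^\omega;A)$ is affine in $\omega$. The conditional mean of $R_{\e'}(f^\omega;\hat A)$ given the sample is therefore $R_{\e'}(f^{\bar\omega};\hat A)$, which is at least $R^*_{\e'}(f^{\bar\omega})$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main} for $\e>0$]
Take $\mu=1/\lfloor1/\mu_*\rfloor\in[\mu_*,2\mu_*]$. Condition on the sample and let $u=u_{f^{\bar\omega}}$. By Theorem \ref{thm:excess}, $R_\e^*(f^{\bar\omega})$ is the conditional mean of $R_\e(f^\omega;A_u)$, and
\begin{equation}\label{eq:lower1}
R_\e(f^\omega;A_u)-R_\e^*(f^\omega)\ge c\,\|F(f^\omega-f^{\bar\omega};u)\|_-^2.
\end{equation}
We work on the component $\{y_d=0\}$ of $\Sigma$, which we identify with $\T^m$. There $z_u(x)=(x,u(x))$, $|u|<1/4$ and $S=-B\nabla^2u$.

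\textbf{Step 1: [Locating the boundary]}
At a maximum point of $u$ we have $\nu=\nu^\circ$ and $y_d^\pm=u\pm\bar\e$. The eigenvalues of $S$ are nonnegative there, so $J^+\ge1\ge J^-$. Hence
\[
0=F(f^{\bar\omega};u)\ge f_0^{\bar\omega}(y^+)-f_1^\circ(y^-)\ge\tfrac12\sin(2\pi u)\cos(2\pi\bar\e)-C\kappa b^\beta.
\]
The reverse inequalities, with $+C\kappa b^\beta$, hold at a minimum point. Thus $\|u\|_\infty\le C\kappa b^\beta$. The interpolation inequality $\|\nabla u\|_\infty^2\le C\|u\|_\infty\|\nabla^2u\|_\infty$ and the definition of $\cN$ give $\e\|\nabla u\|_\infty^2\le C\kappa b^\beta$.

The smooth function $\nu\mapsto\nabla\phi(\nu)\cdot\nu^\circ$ on the unit sphere attains its maximum $\phi(\nu^\circ)$ at $\nu^\circ$. For small $\kappa$ it follows that, everywhere on $\T^m$,
\[
|y_d^+-\bar\e|\le|u|+C\e|\nabla u|^2\le C\kappa b^\beta\le b/16.
\]
So the cutoff in the definition of $f_0^\omega$ equals one at $y^+$.

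\textbf{Step 2: [Testing the residual]}
Let $\Psi(x)$ consist of the first $m$ coordinates of $y^+(x)$. Then $D\Psi=I+\e S$, and by \eqref{eq:bilip} the map $\Psi$ is a diffeomorphism of $\T^m$ with Jacobian $J^+$. Put $\Theta=\vartheta_{\omega-\bar\omega}$. By Step 1,
\[
F(f^\omega-f^{\bar\omega};u)=(\Theta\circ\Psi)\det D\Psi\qquad\text{on }\T^m.
\]
Take $h=\Theta\circ\Psi$ on this component of $\Sigma$ and $h=0$ on the other. The integral of the residual against $h$ is $\|\Theta\|_2^2$. Since the bumps have disjoint supports,
\[
\|h\|_+^2\le C\big(\|\Theta\|_2^2+\e\|\nabla\Theta\|_2^2\big)\le C(1+\e/\mu^2)\|\Theta\|_2^2.
\]
The right side of \eqref{eq:lower1} is therefore at least $c\,W(\mu)^2\|\Theta\|_2^2$. Taking expectations and using Lemmas \ref{lem:bayes} and \ref{lem:rate}, we conclude that
\begin{equation}\label{eq:lower2}
\cM(n,\e)\ge\E\big[R^*_\e(f^{\bar\omega})-R^*_\e(f^\omega)\big]\ge c\,D(\mu)^2\ge c\,\psi(n,\e).
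\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $\e=0$]
The Bayes boundaries of $\cF$ are uniformly Lipschitz graphs, so their $\e$-neighborhoods have volume at most $C\e$. Hence $0\le R_\e^*-R_0^*\le C\e$ on $\cF$. Since $R_0\le R_\e$, we get $\cM(n,0)\le\cM(n,\e)+C\e$. By \eqref{eq:bayes} with $\e'=0$ and by \eqref{eq:lower2}, we also have $\cM(n,0)\ge c\,\psi(n,\e)-C\e$. Now let $\e\to0$.
\end{proof}

\subsection{Norms with a vertex}\label{sec:vertex}

When all normals of a boundary lie in the normal cone of a vertex, the optimal attack is a translation. Small oscillations of the boundary then carry no gradient penalty.

\begin{proof}[Proof of Theorem \ref{thm:vertex}]
The open cone on which $\phi(\nu)=v\cdot\nu$ contains a primitive integer vector. Such a vector is the last row of a matrix in $GL_d(\mathbb Z)$. The corresponding change of coordinates preserves the torus and Lebesgue measure, and changes $L$ by at most a constant factor. We may therefore assume that the cone contains $\nu^\circ$. Then $v_d>0$, $\bar\e=\e v_d$, and
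\begin{equation}\label{eq:cone}
\B-v\subset\{y:y_d\le-c|y'|\}.
\end{equation}
We use the family $f^\omega$ with $\mu=1/\lfloor1/\lambda\rfloor$, so that $b\asymp\lambda$. For $|t|\le b/16$ we have
\begin{align*}
G_\omega(x,t)&:=f_0^\omega((x,t)+\e v)-f_1^\circ((x,t)-\e v)\\
&=\tfrac12\sin(2\pi t)\cos(2\pi\bar\e)+\vartheta_\omega(x+\e v').
\end{align*}
For small $\kappa$ and $\e_0$, and for every $\omega\in[-1,1]^{\mu^{-m}}$, this function has a unique zero $t=u_\omega(x)$ in that range. It satisfies $\|\nabla u_\omega\|_\infty\le C\kappa$. Let $A_\omega=\{-1/2\le y_d\le u_\omega(y')\}$.

We claim that $A_\omega$ is a global minimizer for $f^\omega$. Put $\xi=v$ on its upper boundary and $\xi=-v$ on its lower boundary. By \eqref{eq:cone}, the $t$-neighborhood of the subgraph of $u_\omega$ is its translate by $tv$, and the $t$-neighborhood of the supergraph is its translate by $-tv$. The flat lower boundary behaves in the same way. So the conclusion of Lemma \ref{lem:tube} holds with $S=0$ for all $\tau$ below a constant.

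On both boundaries $f_0^\omega(z+\e\xi)=f_1^\omega(z-\e\xi)$. This is the equation $F=0$, and it implies $|w|\le C\e$ there, where $w=\log(f_0^\omega/f_1^\omega)$. For small $\kappa$ we have $\xi\cdot\nabla w\ge c$ in the slabs $|y_d|\le1/8$ and $|y_d-1/2|\le1/8$, and $w$ has the sign of $g^\circ$ outside them. Thus \eqref{eq:facts} holds. Steps 3 and 4 of the proof of Theorem \ref{thm:excess} use only the tube coordinates, the equation $F=0$ and \eqref{eq:facts}. They apply with $\Lambda=1$ and prove the claim.

The description of the neighborhoods as translates also gives
\begin{align*}
R_\e(f^\omega;A_{\bar\omega})-R_\e(f^\omega;A_\omega)&=\int_{\T^m}\int_{u_\omega(x)}^{u_{\bar\omega}(x)}G_\omega(x,t)\,dt\,dx\\
&\ge c\|u_\omega-u_{\bar\omega}\|_2^2\ge c\|\vartheta_{\omega-\bar\omega}\|_2^2,
\end{align*}
because $\partial_tG_\omega\asymp1$. By the claim, the expectation of the left side equals the right side of \eqref{eq:bayes} with $\e'=\e$. Lemma \ref{lem:bayes} now yields $\cM(n,\e)\ge cb^{2\beta}\ge c\lambda^{2\beta}$.
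\end{proof}

\begin{remark}
Fix a small $\e>0$. Under Euclidean attacks the minimax exponent is $\min\{\frac{2\beta}{2\beta+1},\frac{2\beta+2}{2\beta+d}\}$, while under $\ell_\infty$ attacks it is at most $\frac{2\beta}{2\beta+d}$. The two threat models are thus separated by a power of $n$ in every fixed dimension $d\ge2$, although the norms are equivalent.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the minimax excess adversarial risk for smooth densities with a transversal crossing, jointly in the sample size and the attack radius and without logarithmic gaps. For elliptic norms, a radius much larger than $n^{-2/(2\beta+d)}$ makes the optimal risk easier to approach. For norms with a vertex it does not. Several questions remain open.
\begin{enumerate}
\item The radius is restricted to an interval $[0,\e_0]$. For larger radii the optimal classifier can change topology or fail to be unique, and the rates may differ.
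\item Our learner uses $\beta$ and $L$ and searches a finite net. We make no claim about adaptation or computational efficiency.
\item For norms with a vertex we have proved only a lower bound. The $\ell_p$ norms with $p\notin\{1,2,\infty\}$ are covered by neither theorem.
\item With other margin exponents the coefficient $q$ in the second variation degenerates, while the gradient term remains. It would be interesting to know the resulting rates.
\end{enumerate}

\appendix
\section{Tubular neighborhoods for elliptic norms}

Normal coordinates for a general norm are standard, see \cite{Bel}. We record the quantitative form used above.

\begin{lemma}\label{lem:tube}
Let $u\in C^2(\Sigma)$ satisfy $|\tilde g\circ z_u|<\theta$, $|\nabla u|<M$ and $|\nabla^2u|\le\Lambda$, where $\Lambda\ge1$. If $0<\tau\le c/\Lambda$, then $(z,t)\mapsto z+t\xi(z)$ is a $C^1$ diffeomorphism from $\Gamma_u\times[-\tau,\tau]$ onto $\{\dist(\cdot,\Gamma_u)\le\tau\}$, with Jacobian $\phi(\nu)\det(I+tS)$. The point $z+t\xi(z)$ is at distance $|t|$ from $\Gamma_u$, and it lies in $A_u$ exactly when $t\le0$.
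\end{lemma}

\begin{proof}
Lift $\Gamma_u$ to a periodic hypersurface in $\R^d$. Any two of its points satisfy
\[
|(z'-z)\cdot\nu(z)|\le C\Lambda|z'-z|^2.
\]
For nearby points this is Taylor's formula, and for the others it holds because $\Lambda\ge1$. Since $\partial\B$ is compact and has positive curvature, we have $(\xi-v)\cdot\nu\ge c|\xi-v|^2$ for all $v\in\B$.

Suppose that $z'\in\Gamma_u$ is within distance $|t|$ of $z+t\xi(z)$, where $t\ne0$. Then $z'-z=t(\xi-v)$ for some $v\in\B$, so $|(z'-z)\cdot\nu|\ge c|z'-z|^2/|t|$. If $|t|\le c/\Lambda$ with $c$ small, this forces $z'=z$. Hence $z$ is the unique nearest point of $\Gamma_u$, and the distance is $|t|$. In particular the segment meets $\Gamma_u$ only at $t=0$. As $\xi\cdot\nu>0$, the sign of $t$ determines the side, and the map is injective.

Conversely, let $z$ be a point of $\Gamma_u$ nearest to a point $y\notin\Gamma_u$. The ball about $y$ of radius $\dist(y,\Gamma_u)$ is tangent to $\Gamma_u$ at $z$, so $y=z\pm\dist(y,\Gamma_u)\,\xi(z)$. This proves surjectivity. Finally, the differential acts as $I+tS$ on the tangent space, in the frame $Dz_u$, and it sends $\partial_t$ to $\xi$. The normal component of $\xi$ is $\phi(\nu)$. This gives the Jacobian, which is positive because $\|tS\|\le C\tau\Lambda\le1/2$.
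\end{proof}

\end{document}
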